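\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TF}{\widehat T_{\mathrm{FREG}}}
\newcommand{\TS}{\widehat T_{\mathrm{SREG}}}
\newcommand{\TD}{\widehat T_{\mathrm{diff}}}

\begin{document}

\title{Forward-split Regression FREG: Survey Inference with Any Learner up to a Sharp Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-fitting allows flexible prediction methods to be used in model-assisted survey estimation. The central limit theorem of Kwon, Yang and Kim for their sample-split regression estimator (SREG) assumes a consistent learner, a conditional fluctuation bound for the design, and a central limit theorem for the oracle estimator. We propose a forward-split regression estimator (FREG) whose studentized error is asymptotically standard normal without these assumptions. A Berry--Esseen bound holds uniformly over learners, auxiliary dimensions and sampling fractions. Dependence in the design enters only through its Kullback--Leibler divergence $D$ from Poisson sampling. It suffices that $D=o(n^{1/2})$ for bounded outcomes, or $D=o(n^{1/3})$ under a fourth-moment condition. Beyond these rates, no procedure can guarantee both uniform coverage and the same precision. When the learner is consistent and the sampling weights are bounded, an adjusted FREG interval is asymptotically no longer than the oracle interval. The condition on $D$ is verified for simple random, stratified and rejective sampling, and for general rejective sampling with an arbitrary acceptance rule.
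\end{abstract}

\section{Introduction}

Auxiliary variables recorded for a whole population can make a sample survey much more precise. A model-assisted estimator predicts the study variable for every unit and corrects the sum of the predictions with weighted sample residuals \citep{deville,breidt}. Its appeal is that the model is meant to affect only precision, while validity comes from the sampling design. This separation is hard to maintain when the auxiliary dimension $p$ is comparable to the sample size $n$, or when predictions come from a machine-learning method.

\citet{kwon} address the problem by cross-fitting \citep{chernozhukov}. Their main theorem states that the resulting sample-split regression estimator (SREG) is asymptotically normal with the variance of the oracle difference estimator. Three assumptions carry the proof. The fitted predictions must converge to a nonrandom vector, the design must satisfy a conditional fluctuation bound, and the oracle estimator must be asymptotically normal. The first generally fails for least squares when $p/n$ does not vanish. The second is verified for three fixed-size designs, and general rejective sampling is left as an open problem. Under general rejective sampling the third can fail as well \citep{yangding}.

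The first assumption is needed because the folds train one another. An outcome affects the residuals of the other folds, whose outcomes in turn affect its own residual. Convergence of the learner makes this feedback negligible. Without convergence, the SREG interval can undercover and the estimator can have a non-normal limit.

We remove the feedback by ordering the sample. After the survey is complete, each sampled unit receives an artificial arrival time, and each fold is predicted from earlier folds only. Every fold gives an estimator of the entire total whose error is nearly a martingale increment. These estimators are studentized separately and then combined. We call the result the forward-split regression estimator (FREG).

The closest recent results restrict the learner. \citet{an}, building on \citet{lu}, develop cross-fitted survey inference for designs with conditionally independent folds. Their oracle equivalence assumes convergence of the learner to a fixed rule. \citet{sinai} treat strongly Rayleigh designs with working models of restricted complexity. For independent observations, \citet{fava} replaces convergence by stability and locality conditions. On the design side, \citet{berger} used the Kullback--Leibler divergence to prove normality of the Horvitz--Thompson (HT) estimator, but required the divergence from rejective sampling to tend to zero. Here the divergence may grow as a power of $n$.

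Several ingredients of our construction are known. Draw-by-draw estimation of a total is due to \citet{raj}. It has been combined with sequentially trained predictions when the analyst controls the draws \citep{hamilton,wu}. Forward training with inverse standard deviation weights comes from \citet{luedtke}; see \citet{lehmacher} and \citet{hadad} for related weighting schemes. Adding a little noise to avoid a degenerate variance follows \citet{rinaldo}. Our arrival times are modeled on the Pareto ranking variables of \citet{rosen}, and our entropy identity is an instance of the point-process likelihood formula of \citet{jacod}. What is new is a construction that applies after the fact to a sample from a general design and retains the finite-population correction, together with the exact divergence rate up to which such inference is possible.

Our contributions are: (i) a Berry--Esseen bound for the studentized FREG estimator, with no consistency or stability condition on the learner and no assumed oracle limit theorem; (ii) a guarantee of at least oracle precision when the learner is consistent; (iii) a lower bound, valid for all confidence intervals, showing that our condition on the divergence is sharp; and (iv) verification of that condition for standard designs and for general rejective sampling. We also show that every design satisfying the fluctuation bound of \citet{kwon} is covered once one of their folds is set aside.

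Section~\ref{sec:basic} reviews SREG and shows how it can fail. Section~\ref{sec:method} defines FREG, and Section~\ref{sec:theory} gives the theory. Section~\ref{sec:verify} treats particular designs, Section~\ref{sec:example} works through an example, and Section~\ref{sec:end} concludes. All proofs are in the supplementary material that follows the references.

\section{Basic Setup}\label{sec:basic}

\subsection{Finite-population framework and design entropy}

The population is $U=\{1,\ldots,N\}$. Unit $i$ has a fixed outcome $y_i$ and a known auxiliary vector $\bm x_i\in\mathbb R^p$, and the target is $T=\sum_{i\in U}y_i$. Outcomes are observed on a sample $A$ drawn from a known design $P(s)=\Pb(A=s)$. Write $I_i=\one(i\in A)$ and $\pi_i=\E I_i$. Probabilities refer to the design and to any randomization performed by the analyst. For $a\in\mathbb R^N$, put $\|a\|_\nu=(N^{-1}\sum_i|a_i|^\nu)^{1/\nu}$ and $\|a\|_\infty=\max_i|a_i|$. For a nonrandom vector $m$, the \textbf{oracle difference estimator} is
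\[
\TD=\sum_{i\in U}m_i+\sum_{i\in A}\frac{y_i-m_i}{\pi_i}.
\]

Fix \emph{working probabilities} $q_i\in(0,1)$, and set $n=\sum_iq_i$ and $\omega_i=q_i/(1-q_i)$. Let $P^0$ be Poisson sampling with these probabilities. We measure dependence in the design by
\begin{equation}\label{eq:D}
D=\sum_{s\subset U}P(s)\log\frac{P(s)}{P^0(s)}.
\end{equation}
The default choice is $q_i=\pi_i$. It minimizes $D$, which then equals the entropy of Poisson sampling minus the entropy of the design, and it makes $n$ the expected sample size. Other choices are convenient when the $\pi_i$ have no simple form.

\subsection{Sample-split regression (SREG)}

Assign the population units independently and uniformly to folds $U_1,\ldots,U_{K_0}$, where $K_0\ge2$ is fixed. Let $\widehat m^{(-k)}$ be fitted on $A\setminus U_k$. Then
\[
\TS=\sum_{k=1}^{K_0}\sum_{i\in U_k}\Big\{\widehat m_i^{(-k)}+\frac{I_i}{\pi_i}\big(y_i-\widehat m_i^{(-k)}\big)\Big\}.
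\]
Let $\mathcal G_k$ be generated by the fold labels and $\{I_j:j\notin U_k\}$, and let $N_k=|U_k|$. Theorem~4 of \citet{kwon} gives $\sqrt n(\TS-T)/N\to N(0,V)$ in distribution when $n/N\to f\in(0,1)$ and the following conditions hold. We keep their labels.
\begin{itemize}[leftmargin=1.5cm]
\item[(A1)] For fixed constants, $0<\pi_{\min}\le\pi_i\le\pi_{\max}<1$.
\item[(A2$^*$)] For each $\eta>0$ there is $C_\eta$ such that, for large $N$ and with probability at least $1-\eta$, all $k$ and all $\mathcal G_k$-measurable arrays $a$ satisfy
\[
\E\Big[\Big\{\frac1{N_k}\sum_{i\in U_k}\Big(\frac{I_i}{\pi_i}-1\Big)a_i\Big\}^2\,\Big|\,\mathcal G_k\Big]\le\frac{C_\eta}{nN_k}\sum_{i\in U_k}a_i^2.
\]
\item[(A5)] $\max_kN_k^{-1}\sum_{i\in U_k}(\widehat m_i^{(-k)}-m_i)^2=o_p(1)$.
\item[(A6)] $\sqrt n(\TD-T)/N\to N(0,V)$ in distribution, with $V>0$.
\end{itemize}
Their Theorem~5 studentizes $\TS$ by the HT variance estimator $\widehat V$ of the cross-fitted residuals. It adds moment conditions, conditions on the joint inclusion probabilities, and consistency of the HT variance estimator for fixed arrays.

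\subsection{Diagnosing the failure without a consistent learner}

Condition (A5) cannot simply be deleted, even under independent sampling.

\begin{proposition}\label{prop:fail}
Let the $I_i$ be independent with $\pi_i=1/2$, and let $y_i=1$ for all $i$.
\begin{enumerate}[label=(\alph*)]
\item Group the units into $N/2$ pairs and let $\bm x_i$ be the indicator vector of the pair containing $i$, so that $p=n$. With minimum-norm least squares,
\[
\frac{\TS-T}{\widehat V^{1/2}}\xrightarrow{d}N\Big(0,\frac{3K_0+1}{2K_0+2}\Big).
\]
\item For $K_0=2$ there is a learner with values in $\{0,1\}$ for which $\liminf_N\Pb(\TS=T)\ge1/4$. No standard error then makes $\TS-T$ asymptotically standard normal.
\end{enumerate}
\end{proposition}

Cross-fold dependence of this kind is familiar for independent data; see \citet{fava}. Part (b) shows that a theorem covering all learners requires a different point estimator.

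\section{Proposal: Forward-Split Regression Estimation}\label{sec:method}

\subsection{Arrival times and forward splitting}

Given $A$, draw independent times $\tau_i\in(0,1)$, $i\in A$, with
\begin{equation}\label{eq:clock}
\Pb(\tau_i>t\mid A)=g_i(t):=\frac{1-t}{1+\omega_it},\qquad0\le t\le1.
\end{equation}
Set $\tau_i=\infty$ for $i\notin A$, and let $A(t)=\{i:\tau_i\le t\}$. For an integer $K\ge1$, define
\[
t_k=k/K,\qquad J_k=(t_{k-1},t_k],\qquad A^{(k)}=\{i:\tau_i\in J_k\},\qquad U^{(k)}=U\setminus A(t_{k-1}).
\]
The $k$th fold is $A^{(k)}$. Predictions $\widehat m_i^{(k)}$, $i\in U^{(k)}$, are fitted on $A(t_{k-1})$. For $k=1$ they may be zero or come from external data. The residuals are $e_i^{(k)}=(y_i-\widehat m_i^{(k)})\one(i\in U^{(k)})$.

The design enters through conditional inclusion probabilities. Let
\[
h_t(S)=\sum_{s\supset S}P(s)\prod_{j\in s\setminus S}g_j(t).
\]
For $t<1$, $S=A(t-)$ and $i\notin S$, define
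\begin{equation}\label{eq:rho}
\rho_i(t)=\frac{\Pb\{i\in A\mid A(t)=S\}}{q_i(1-t)}=\frac{h_t(S\cup\{i\})}{q_i(1+\omega_it)\,h_t(S)},\qquad
w_i(t)=\frac{\omega_i^{-1}+t}{\max\{\rho_i(t),1/2\}}.
\end{equation}
Only one value, $w_i=w_i(\tau_i)$, is needed for each sampled unit. Under $P^0$ we have $\rho_i\equiv1$. Under stratified simple random sampling without replacement (SRSWOR) with $q_i=\pi_i$, the conditional probability in \eqref{eq:rho} is $(n_h-s_h)/(N_h-s_h)$. Here $N_h$, $n_h$ and $s_h$ count the population, sampled and already arrived units in the stratum of $i$. Under rejective sampling, it is an inclusion probability of the rejective design that selects the rest of the sample from $U\setminus S$, with the original odds multiplied by $g_j(t)$.

\subsection{Fold-wise estimators and aggregation}

Let $\varepsilon\ge0$, and draw independent standard normal variables $G_1,\ldots,G_K$. Fold $k$ estimates the whole total $T$ by
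\begin{equation}\label{eq:Tk}
\widehat T_k=\sum_{i\in A(t_{k-1})}y_i+\sum_{i\in U^{(k)}}\widehat m_i^{(k)}+K\sum_{i\in A^{(k)}}(w_i+t_k-\tau_i)e_i^{(k)}+\varepsilon N\sqrt{K/n}\,G_k.
\end{equation}
Its scaled variance estimator is
\[
\widehat\sigma_k^2=\frac{nK}{N^2}\sum_{i\in A^{(k)}}\big(w_ie_i^{(k)}\big)^2+\varepsilon^2.
\]
The FREG estimator and its scale are
\begin{equation}\label{eq:FREG}
\TF=\frac{\sum_k\widehat T_k/\widehat\sigma_k}{\sum_k1/\widehat\sigma_k},\qquad
\widehat\sigma=\Big(\frac1K\sum_{k=1}^K\frac1{\widehat\sigma_k}\Big)^{-1}.
\end{equation}
The confidence interval is $\TF\pm z_{1-\alpha/2}N\widehat\sigma/\sqrt n$. The noise term protects against nearly vanishing residuals. It will be asymptotically negligible, and one may take $\varepsilon=0$ when the residual variance is bounded away from zero.

The law \eqref{eq:clock} is chosen to preserve the finite-population correction. Suppose that $P=P^0$, $\varepsilon=0$ and $\widehat m^{(k)}=m$ for all $k$. In the plain average $K^{-1}\sum_k\widehat T_k$, the residual of a unit in fold $k$ has coefficient
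\[
(\omega_i^{-1}+t_k)+(K-k)/K=1/q_i.
\]
That average is therefore exactly $\TD$. Since each $\widehat T_k$ targets $T$, we can reweight the folds without changing the estimand.

\subsection{Exact decomposition of the studentized error}

Put $I_i(t)=\one(\tau_i\le t)$ and $Y_i(t)=\one(\tau_i\ge t)$, and define
\[
\lambda_i^0(t)=\frac1{\omega_i^{-1}+t},\qquad\lambda_i=\lambda_i^0\rho_i,\qquad\mu_i(t)=I_i(t)-\int_0^tY_i\lambda_i\,du.
\]
For $i\in U^{(k)}$, we have $K\int_{J_k}Y_i\,dt=1-K(t_k-\tau_i)_+$. Subtracting $T$ from \eqref{eq:Tk} thus gives
\[
\widehat T_k-T=K\sum_ie_i^{(k)}\int_{J_k}\{w_i(t)\,dI_i(t)-Y_i(t)\,dt\}+\varepsilon N\sqrt{K/n}\,G_k.
\]
Because $w_i(t)\lambda_i(t)=1-\{1-2\rho_i(t)\}_+$, the studentized error is
\begin{equation}\label{eq:decomp}
Z_N:=\frac{\sqrt n(\TF-T)}{N\widehat\sigma}=\frac1{\sqrt K}\sum_{k=1}^K\frac{M_k+\varepsilon G_k-b_k}{\widehat\sigma_k},
\end{equation}
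where
\[
M_k=\frac{\sqrt{nK}}N\sum_ie_i^{(k)}\int_{J_k}w_i(t)\,d\mu_i(t),\qquad
b_k=\frac{\sqrt{nK}}N\sum_ie_i^{(k)}\int_{J_k}Y_i(1-2\rho_i)_+\,dt.
\]
We set $Z_N=0$ if some $\widehat\sigma_k$ vanishes. The term $M_k$ will be shown to be a martingale increment. The bias $b_k$ involves only units whose conditional inclusion probability has fallen below half of its Poisson value.

\section{Design-Based Asymptotic Theory}\label{sec:theory}

We begin with a fixed population and the following conditions.
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item\label{B1} \textbf{Lower bound on the working probabilities.} For some $c_0>0$, $q_i\ge c_0n/N$ for all $i$.
\item\label{B2} \textbf{Forward honesty.} Each $\widehat m^{(k)}$ depends only on the auxiliary and design information, an independent random seed, and the labels, arrival times and outcomes of the units in $A(t_{k-1})$.
\item\label{B3} \textbf{Residual moments.} For some $\nu\in[4,\infty]$ and $B<\infty$, $\max_k\|e^{(k)}\|_\nu\le B$ almost surely.
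\end{enumerate}
Condition \ref{B1} follows from (A1) when $q=\pi$, and it allows $n/N\to0$. Condition \ref{B2} describes the algorithm. Given a moment bound on $y$, truncating the predictions enforces \ref{B3} for any learner. Below, $C$ denotes constants depending only on $c_0$, and
\[
d_\nu=n^{(\nu-2)/(2\nu-2)},\qquad\beta_N=(D/d_\nu)^{1-1/\nu}=\sqrt n\,(D/n)^{1-1/\nu},\qquad\gamma_N=\frac{K(K+D)}n.
\]
In particular, $d_4=n^{1/3}$ and $d_\infty=n^{1/2}$.

Represent $G_k$ as $\sqrt K\{W(t_k)-W(t_{k-1})\}$ for an independent Brownian motion $W$. Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by the seed and by $\{A(u),W(u):u\le t\}$. The first lemma shows that $D$ limits the total departure of the arrival process from its Poisson counterpart.

\begin{lemma}[Arrival intensities and entropy]\label{lem:entropy}
Under any design, each $\mu_i$ is an $(\mathcal F_t)$-martingale. With $\phi(x)=x\log x-x+1$,
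\begin{equation}\label{eq:budget}
\E\int_0^1\sum_iY_i\lambda_i^0\,\phi(\rho_i)\,dt\le D.
\end{equation}
\end{lemma}

Define the weighted out-of-sample error of the $k$th fit, including the added noise, by
\[
\sigma_k^2=\frac n{N^2}\sum_{i\in U^{(k)}}(\omega_i^{-1}+t_{k-1})\big(e_i^{(k)}\big)^2+\varepsilon^2.
\]
This quantity is random and need not converge, but it is determined before fold $k$ arrives.

\begin{lemma}[Control of the bias and the fold-wise variances]\label{lem:fold}
Under \ref{B1}--\ref{B3},
\[
\frac1{\sqrt K}\sum_k\E|b_k|\le CB\beta_N,\qquad\sum_k\E(\widehat\sigma_k^2-\sigma_k^2)^2\le CB^4\gamma_N.
\]
\end{lemma}

Lemma~\ref{lem:fold} allows us to replace \eqref{eq:decomp} by a martingale with variance close to one. This gives the main result.

\begin{theorem}[Normal approximation for any learner and any design]\label{thm:main}
Assume \ref{B1}--\ref{B3} and $0\le\varepsilon\le B$. For every $\kappa\in(0,B]$,
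\[
\sup_x|\Pb(Z_N\le x)-\Phi(x)|\le C\Big\{\Big(\frac{B^6\gamma_N}{\kappa^6}\Big)^{1/5}+\Big(\frac{B\beta_N}\kappa\Big)^{1/2}\Big\}+\Pb\big(\min_k\sigma_k<\kappa\big).
\]
The last term is zero when $\kappa=\varepsilon>0$.
\end{theorem}

Now consider a sequence of populations and designs, with $c_0$ and $\nu$ fixed.
\begin{enumerate}[label=(B\arabic*),leftmargin=*,start=4]
\item\label{B4} \textbf{Entropy condition.} $n\to\infty$ and $D=o(d_\nu)$.
\end{enumerate}
Let $\widetilde m^{(k)}$ be the output of any learner satisfying \ref{B2}. Take $\widehat m^{(k)}=[\widetilde m^{(k)}]_L$, where $[\,\cdot\,]_L$ truncates each coordinate to $[-L,L]$. Choose $K$, $L\ge1$ and $\varepsilon\in(0,1]$ so that
\begin{equation}\label{eq:tune}
(L/\varepsilon)^6\gamma_N\to0,\qquad(L/\varepsilon)\beta_N\to0.
\end{equation}
Under \ref{B4}, fixed values satisfy \eqref{eq:tune}. So do $K=\lceil n^{1/4}\rceil$ and $L=1/\varepsilon=(\gamma_N+\beta_N)^{-1/24}$, for which $K,L\to\infty$ and $\varepsilon\to0$.

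\begin{corollary}[Uniform asymptotic normality]\label{cor:uniform}
Assume \ref{B1}, \ref{B2}, \ref{B4} and \eqref{eq:tune}. For every $B_0<\infty$,
\[
\sup_{\|y\|_\nu\le B_0}\ \sup_{p,\ \{\bm x_i\},\ \mathrm{learners}}\ \sup_x\,|\Pb(Z_N\le x)-\Phi(x)|\longrightarrow0.
\]
Moreover, the ratio of $\widehat\sigma$ to the harmonic mean of $\sigma_1,\ldots,\sigma_K$ tends to one in probability, with the same uniformity.
\end{corollary}

The learner thus affects the length of the interval but not its limiting coverage. We next compare that length with the oracle benchmark. Consistency is used only for this comparison.
\begin{enumerate}[label=(B\arabic*),leftmargin=*,start=5]
\item\label{B5} \textbf{Prediction-norm consistency on most folds.} There is a nonrandom $m$ with $\|m\|_4=O(1)$ such that, for every $\delta>0$,
\begin{equation}\label{eq:cons}
\frac1K\sum_{k=1}^K\Pb\big\{\|(\widetilde m^{(k)}-m)\one_{U^{(k)}}\|_2>\delta\big\}\to0.
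\end{equation}
\end{enumerate}
There are two natural benchmarks,
\[
V_{\rm Poi}=\frac n{N^2}\sum_{i\in U}\frac{(y_i-m_i)^2}{\omega_i},\qquad V_{\rm diff}=\frac n{N^2}\operatorname{Var}(\TD).
\]
The first is the scaled oracle variance under Poisson sampling. The second can be smaller, for example because of stratification, and an adjustment of the predictions recovers any such gain. Take $q=\pi$ and $\Omega=\operatorname{diag}(\omega_i)$. Let $R$ be the correlation matrix of $(I_1,\ldots,I_N)$, and let $\Gamma=(\Id-R)_+$ be the positive part in the spectral sense. For $k\ge2$ and $t=t_{k-1}$, write $\pi_i(t)=\E I_i(t)=\omega_it/(1+\omega_it)$ and set
\begin{equation}\label{eq:adjust}
\check e_i^{(k)}=\frac{I_i(t)\,y_i}{\pi_i(t)}-\frac{\{1-I_i(t)\}\widetilde m_i^{(k)}}{1-\pi_i(t)},\qquad
\overline m^{(k)}=\widetilde m^{(k)}+\Omega^{1/2}\Gamma\Omega^{-1/2}\check e^{(k)}.
\end{equation}
Put $\overline m^{(1)}=\widetilde m^{(1)}$. Under stratified SRSWOR, \eqref{eq:adjust} adds an estimate of the mean residual in each stratum. The adjusted predictions satisfy \ref{B2}, so Corollary~\ref{cor:uniform} applies to them.

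\begin{theorem}[Precision relative to the oracle]\label{thm:eff}
Assume \ref{B1}, \ref{B2}, \ref{B4}, \ref{B5}, \eqref{eq:tune} and $\|y\|_\nu=O(1)$. Let $K,L\to\infty$ and $\varepsilon\to0$.
\begin{enumerate}[label=(\alph*)]
\item With $\widehat m^{(k)}=[\widetilde m^{(k)}]_L$, we have $\widehat\sigma^2\le V_{\rm Poi}+o_p(1)$. If also $\Pb(\min_k\sigma_k\ge\kappa)\to1$ for a constant $\kappa>0$, then $\widehat\sigma^2=V_{\rm Poi}+o_p(1)$.
\item Suppose that $q=\pi$ and (A1) holds. With $\widehat m^{(k)}=[\overline m^{(k)}]_L$,
\[
\widehat\sigma^2\le\min(V_{\rm Poi},V_{\rm diff})+o_p(1).
\]
\end{enumerate}
\end{theorem}

Finally, the rate in \ref{B4} cannot be improved by any method.

\begin{theorem}[Sharpness of the entropy condition]\label{thm:sharp}
Let $\nu\in[4,\infty]$ and $1\le d\le n\le N/2$. There is a design with $q_i=\pi_i=n/N$ and $D\le d$ that has the following property. If a possibly randomized interval covers $T$ with probability at least $1-\alpha$ whenever $\|y\|_\nu\le2$, then at every $y$ with $\|y\|_\nu\le1$,
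\[
\Pb\Big\{\text{length}\ge\frac N{4\sqrt n}\Big(\frac d{d_\nu}\Big)^{1-1/\nu}\Big\}\ge\frac12-2\alpha.
\]
\end{theorem}

Under \ref{B4}, Corollary~\ref{cor:uniform} and Theorem~\ref{thm:eff} give uniformly valid intervals whose length is $o_p(N/\sqrt n)$ when $V_{\rm Poi}\to0$. For $\alpha<1/4$, Theorem~\ref{thm:sharp} excludes this guarantee over the designs with $D\le cd_\nu$, for any $c>0$. If $d/d_\nu\to\infty$, even length $O_p(N/\sqrt n)$ is impossible.

\begin{remark}[Comparison with the SREG theory]
Corollary~\ref{cor:uniform} uses none of (A2$^*$), (A5) and (A6). It needs neither positive joint inclusion probabilities nor an assumed consistent variance estimator, and the number of folds may grow. There is a cost in training data, since early folds are predicted from small samples. Condition \ref{B5} asks for consistency at almost all training fractions, whereas (A5) concerns the single fraction $1-1/K_0$. When the learner is inconsistent, we do not claim that FREG always has a smaller variance than SREG.
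\end{remark}

\section{Verification of the Entropy Condition}\label{sec:verify}

A bound $P\le M P^0$ gives $D\le\log M$. This is enough to check \ref{B4} for many designs.

\subsection{Simple random, stratified and rejective sampling}

Suppose that rejective (conditional Poisson) samples of sizes $1\le n_h<N_h$ are drawn independently in $H$ strata. Equal odds within strata give SRSWOR and stratified SRSWOR. Rescaling the odds within a stratum does not change the design, so we may choose the underlying Bernoulli probabilities to sum to $n_h$ in stratum $h$. Call these the canonical probabilities.

\begin{proposition}\label{prop:standard}
With $q$ equal to the canonical probabilities or to $\pi$, we have $D\le\sum_{h=1}^H\log(7\sqrt{n_h})$. Hence \ref{B4} holds if $n\to\infty$ and $H\log n=o(d_\nu)$.
\end{proposition}

This includes the three designs treated by \citet{kwon} and allows a growing number of strata.

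\subsection{General rejective sampling}

In general rejective sampling, samples are drawn from a base design until one satisfies a balance criterion \citep{fuller}; \citet{yangding} study a two-phase version. We allow the set of acceptable samples to be arbitrary.

\begin{proposition}\label{prop:general}
Let the base design be as in Proposition~\ref{prop:standard}, let $q$ be its canonical probabilities, and let $a>0$ be the acceptance probability. Then
\[
D\le\sum_{h=1}^H\log(7\sqrt{n_h})+\log(1/a).
\]
For the base design $P^0$, we have $D=\log(1/a)$.
\end{proposition}

For bounded outcomes and fixed $H$, FREG is therefore valid under \ref{B1} whenever $a=\exp\{-o(\sqrt n)\}$. There is no condition on the number of balancing variables or on the shape of the acceptance region.

\subsection{Designs satisfying the conditional fluctuation bound}

The next result relates (A2$^*$) to entropy. It shows that (A2$^*$) forces the SREG training sample to be close to a design whose divergence grows arbitrarily slowly.

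\begin{proposition}\label{prop:fluct}
Assume (A1) and (A2$^*$). Let $A'=A\setminus U_1$ and $q_i=(1-1/K_0)\pi_i$. For every sequence $c_N\to\infty$ there are designs $P'$ whose divergence \eqref{eq:D} is $O(c_N)$ and whose total variation distance from the law of $A'$ tends to zero.
\end{proposition}

Take $c_N=\log n$ and apply FREG to $A'$, with weights computed from $P'$. The conclusions of Corollary~\ref{cor:uniform} and Theorem~\ref{thm:eff}(a) survive a vanishing change in total variation. Thus every design admitted by the SREG theorem supports valid inference with an arbitrary learner. In this generality the price is that a fraction $1/K_0$ of the sample is unused.

\section{An Illustrative Example}\label{sec:example}

Return to Proposition~\ref{prop:fail}(a), where $p=n$ and least squares does not converge. Here $D=0$ and $\omega_i=1$. Take $K$ fixed and $\varepsilon=0$. A residual $e_i^{(k)}$ equals one if neither member of the pair has arrived by $t_{k-1}$, and is zero otherwise. The number of such pairs is binomial with parameters $N/2$ and $(1+t_{k-1})^{-2}$. Hence $\sigma_k^2\to\{2(1+t_{k-1})\}^{-1}\ge1/4$ in probability. Lemma~\ref{lem:fold} and Theorem~\ref{thm:main}, with $B=1$ and $\kappa=1/3$, give
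\[
\frac{\TF-T}{\sqrt N}\xrightarrow{d}N\bigg(0,\Big\{\frac1K\sum_{k=1}^K\sqrt{1+t_{k-1}}\Big\}^{-2}\bigg).
\]
With ten folds, this limiting variance is $0.697$, against $0.775$ for SREG and $1$ for the HT estimator. The nominal $95\%$ interval has limiting coverage $95\%$ for FREG and $90.1\%$ for SREG.

\section{Concluding Remarks}\label{sec:end}

Forward splitting makes the validity of model-assisted inference independent of the quality of the learner. It does so for all designs satisfying \ref{B1} within divergence $o(d_\nu)$ of Poisson sampling, and this radius is sharp. Under (A1), a consistent learner still gives at least oracle precision.

Some questions remain. Designs with very many small strata or clusters can have $D$ of order $n$. They fall outside \ref{B4}, although some belong to the class of \citet{sinai}. By Theorem~\ref{thm:sharp}, a theory for them must use more than entropy. The weights \eqref{eq:rho} are easy to obtain for the designs of Proposition~\ref{prop:standard}, but may be expensive for a complicated acceptance rule. Finally, we have not optimized the exponents in Theorem~\ref{thm:main} or studied finite-sample performance by simulation.

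\begin{thebibliography}{99}\small
\bibitem[An et al.(2026)]{an} An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
\bibitem[Andersen et al.(1993)]{abgk} Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Berger(1998)]{berger} Berger, Y.~G. (1998). Rate of convergence to normal distribution for the Horvitz--Thompson estimator. \emph{J. Statist. Plann. Inference} 67, 209--226.
\bibitem[Breidt and Opsomer(2017)]{breidt} Breidt, F.~J. and Opsomer, J.~D. (2017). Model-assisted survey estimation with modern prediction techniques. \emph{Statist. Sci.} 32, 190--205.
\bibitem[Chernozhukov et al.(2018)]{chernozhukov} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
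\bibitem[Darroch(1964)]{darroch} Darroch, J.~N. (1964). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35, 1317--1321.
\bibitem[Deville and S\"arndal(1992)]{deville} Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\bibitem[Fava(2026)]{fava} Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.
\bibitem[Fuller(2009)]{fuller} Fuller, W.~A. (2009). Some design properties of a rejective sampling procedure. \emph{Biometrika} 96, 933--944.
\bibitem[Hadad et al.(2021)]{hadad} Hadad, V., Hirshberg, D.~A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.} 118, e2014602118.
\bibitem[Haeusler(1988)]{haeusler} Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Ann. Probab.} 16, 275--299.
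\bibitem[Hamilton et al.(2025)]{hamilton} Hamilton, M., Lai, J., Zhao, W., Maji, S. and Sheldon, D. (2025). Active measurement: efficient estimation at scale. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Jacod(1975)]{jacod} Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} 31, 235--253.
\bibitem[Kwon et al.(2026)]{kwon} Kwon, Y., Yang, S. and Kim, J.~K. (2026). Sample-split REGression SREG: a robust estimator for high-dimensional survey data. arXiv:2604.07636.
\bibitem[Lehmacher and Wassmer(1999)]{lehmacher} Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. \emph{Biometrics} 55, 1286--1290.
\bibitem[Lu et al.(2025)]{lu} Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. arXiv preprint.
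\bibitem[Luedtke and van der Laan(2016)]{luedtke} Luedtke, A.~R. and van der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.
\bibitem[Raj(1956)]{raj} Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. \emph{J. Amer. Statist. Assoc.} 51, 269--284.
\bibitem[Rinaldo et al.(2019)]{rinaldo} Rinaldo, A., Wasserman, L. and G'Sell, M. (2019). Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. \emph{Ann. Statist.} 47, 3438--3469.
\bibitem[Ros\'en(1997)]{rosen} Ros\'en, B. (1997). On sampling with probability proportional to size. \emph{J. Statist. Plann. Inference} 62, 159--191.
\bibitem[Sinai et al.(2026)]{sinai} Sinai, A., Lei, L., Luo, X. and Zheng, W. (2026). How to fit predictive models for design-based inference under complex sampling. arXiv:2612.29917.
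\bibitem[Wu et al.(2026)]{wu} Wu, S., Nair, Y., Maechler, A. and Cand\`es, E.~J. (2026). Pro-active inference. arXiv:2610.34681.
\bibitem[Yang and Ding(2025)]{yangding} Yang, S. and Ding, P. (2025). Two-phase rejective sampling and its asymptotic properties. \emph{J. R. Stat. Soc. Ser. B} 87.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

We use convexity, the chain rule and the data-processing inequality for the Kullback--Leibler divergence. For two Bernoulli laws, we also use
\begin{equation}\label{eq:kl}
2(u-v)^2\le\mathrm{KL}\{\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v)\}\le\frac{(u-v)^2}{v(1-v)}.
\end{equation}
For counting processes, see \citet[Chapter II]{abgk}. The one limit theorem for martingales that we need is the following case of the continuous-time result of \citet{haeusler}. If $X$ is a square-integrable c\`adl\`ag martingale on $[0,1]$ with $X_0=0$ and predictable variation $\langle X\rangle$, then, for an absolute constant $C$,
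\begin{equation}\label{eq:haeusler}
\sup_x|\Pb(X_1\le x)-\Phi(x)|\le C\Big\{\E\sum_{t\le1}(\Delta X_t)^4+\E(\langle X\rangle_1-1)^2\Big\}^{1/5}.
\end{equation}

\section{Proof of Proposition \ref{prop:fail}}

Put $\xi_i=2I_i-1$, and let $\widehat e_i$ be the cross-fitted residual. Then $\TS-T=\sum_i\xi_i\widehat e_i$ and $\widehat V=2\sum_iI_i\widehat e_i^{\,2}$.

(a) The prediction for a unit is one if its partner is sampled and lies in another fold, and is zero otherwise. The contributions of the pairs are therefore independent, identically distributed and bounded.

With probability $1/K_0$, the members of a pair $\{i,j\}$ share a fold. The pair then contributes $\xi_i+\xi_j$ to the error, with variance $2$, and its contribution to $\widehat V$ has mean $2$. Otherwise it contributes $(\xi_i+\xi_j)/2-\xi_i\xi_j$, with variance $3/2$, and its contribution to $\widehat V$ has mean $1$. The error has mean zero in both cases. Hence $N^{-1}\operatorname{Var}(\TS)=(3K_0+1)/(4K_0)$, while $N^{-1}\widehat V\to(K_0+1)/(2K_0)$ in probability. The classical central limit theorem gives the claim.

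(b) Predict one for every unit if more than half of the training fold is sampled, and zero otherwise. With probability tending to $1/4$, both fits predict one, and all residuals vanish.\qed

\section{Proof of Lemma \ref{lem:entropy}}

In the filtration enlarged by $A$, the process $I_i(t)$ has intensity $-I_iY_i(t)g_i'(t)/g_i(t)$. By the innovation theorem, its $(\mathcal F_t)$-intensity is obtained on replacing $I_i$ by its conditional expectation given the past. Given $A=s$, a history up to time $t$ with arrived set $S$ has likelihood
\[
\one(s\supset S)\prod_{j\in S}\{-g_j'(\tau_j)\}\prod_{j\in s\setminus S}g_j(t).
\]
The first product does not depend on $s$. For $i\notin S$, the conditional probability of $i\in A$ is thus $g_i(t)h_t(S\cup\{i\})/h_t(S)$, which verifies the identity in \eqref{eq:rho}. Since $-g_i'(t)=(1+\omega_i)/(1+\omega_it)^2$ and $q_i(1+\omega_i)=\omega_i$, the intensity is
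\begin{equation}\label{eq:intensity}
-g_i'(t)\frac{h_t(S\cup\{i\})}{h_t(S)}=\frac{\omega_i}{1+\omega_it}\rho_i(t)=\lambda_i(t).
\end{equation}
Hence $\mu_i$ is a martingale.

Under $P^0$, the function $h_t$ becomes $h_t^0(S)=\prod_{j\in S}q_j\prod_{j\notin S}(1+\omega_jt)^{-1}$. Put $\Lambda_t=h_t/h_t^0$. Because $\Pb\{A(t)=S\}=h_t(S)\prod_{j\in S}\{1-g_j(t)\}$, this is the likelihood ratio between the laws of $A(t)$ under $P$ and $P^0$. By \eqref{eq:rho}, $\Lambda_t(S\cup\{i\})/\Lambda_t(S)=\rho_i(t)$. Also $\partial_th_t(S)=\sum_{i\notin S}g_i'(t)h_t(S\cup\{i\})$, so \eqref{eq:intensity} gives $\partial_t\log\Lambda_t(S)=-\sum_{i\notin S}(\lambda_i-\lambda_i^0)$. As $\Lambda_0(\emptyset)=1$, for $t<1$ we obtain
\[
\log\Lambda_t\{A(t)\}=\sum_i\int_0^t\log\rho_i\,dI_i-\int_0^t\sum_iY_i\lambda_i^0(\rho_i-1)\,du.
\]
For each $S$, the function $u\mapsto h_u(S)$ on $[0,t]$ is either identically zero or bounded away from zero. Almost surely no unit arrives when $\rho_i=0$, so we may set $\log\rho_i=0$ there. All integrands are then bounded, and taking expectations gives
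\[
\E\log\Lambda_t\{A(t)\}=\E\int_0^t\sum_iY_i\lambda_i^0\phi(\rho_i)\,du.
\]
The left side is at most $D$ by data processing. Let $t\uparrow1$.\qed

\medskip
The $I_i(t)$ have continuous compensators and no common jumps. Consequently, for bounded predictable $f_i$, the process $\sum_i\int f_i\,d\mu_i$ is a square-integrable martingale with predictable variation $\sum_i\int f_i^2Y_i\lambda_i\,dt$. It is orthogonal to $W$.

\section{Proof of Lemma \ref{lem:fold}}

For an interval $J$, let $D(J)$ be the left side of \eqref{eq:budget} with the integral restricted to $J$. Put $D_k=D(J_k)$, so that $\sum_kD_k\le D$, and let $r_i=\min(|\rho_i-1|,1)$. Since $\phi(x)-(\sqrt x-1)^2=2\sqrt x\,\phi(\sqrt x)\ge0$, we have
\begin{equation}\label{eq:phi}
r_i^2\le6\phi(\rho_i),\qquad\rho_i\one(\rho_i>2)\le12\phi(\rho_i).
\end{equation}
Condition \ref{B1} gives $\lambda_i^0\ge q_i\ge c_0n/N$. Therefore
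\begin{equation}\label{eq:r}
\E\int_J\frac1N\sum_iY_ir_i^2\,dt\le\frac{CD(J)}n,\qquad w_i(t)\le\frac{2N}{c_0n},\qquad w_i(t)\lambda_i(t)\le1.
\end{equation}
For $a\in\mathbb R^N$, define
\[
H_t(a)=\frac n{N^2}\sum_{i\notin A(t)}(\omega_i^{-1}+t)a_i.
\]
We first show that this weighted total of the remaining units is nearly constant in time.

\begin{lemma}\label{lem:H}
Assume \ref{B1}. If $0\le s\le t\le1$ and $a$ is $\mathcal F_s$-measurable with $\|a\|_2\le1$, then $\E\{H_t(a)-H_s(a)\}^2\le C\{1+D((s,t])\}/n$.
\end{lemma}

\begin{proof}
The product rule gives $d[\{1-I_i(u)\}(\omega_i^{-1}+u)]=Y_i\,du-dI_i/\lambda_i^0$. With $\chi_i=\one(\rho_i\le2)$, it follows that
\[
H_t(a)-H_s(a)=\frac n{N^2}\sum_ia_i\Big\{\int_s^tY_i(1-\chi_i\rho_i)\,du-\int_s^t\frac{\chi_i}{\lambda_i^0}\,d\mu_i-\int_s^t\frac{1-\chi_i}{\lambda_i^0}\,dI_i\Big\}.
\]
We bound the second moments of the three sums, using $n\le N$.

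Since $|1-\chi_i\rho_i|=r_i$, Cauchy--Schwarz and \eqref{eq:r} bound the first by $CD((s,t])/n$. The second sum is a martingale increment, with second moment
\[
\frac{n^2}{N^4}\E\int_s^t\sum_iY_ia_i^2\frac{\chi_i\rho_i}{\lambda_i^0}\,du\le\frac{2n}{c_0N^2}\le\frac Cn.
\]
For the third, let $Q$ be the set of units that arrive in $(s,t]$ with $\rho_i(\tau_i)>2$. The absolute value of the sum is at most $(c_0N)^{-1}\sum_{i\in Q}|a_i|\le c_0^{-1}(|Q|/N)^{1/2}$. By \eqref{eq:phi},
\[
\E|Q|=\E\int_s^t\sum_iY_i\lambda_i^0\rho_i\one(\rho_i>2)\,du\le12D((s,t]).\qedhere
\]
\end{proof}

To prove Lemma~\ref{lem:fold}, rescale so that $B=1$. Fix $k$ and write $e=e^{(k)}$. This vector is $\mathcal F_{t_{k-1}}$-measurable, and its coordinatewise square satisfies $\|e^2\|_2=\|e\|_4^2\le1$.

\emph{Bias.} We have $(1-2\rho_i)_+\le\one(\rho_i<1/2)\le4r_i^2$. Apply H\"older's inequality to the probability measure $\E\,K\int_{J_k}N^{-1}\sum_i(\cdot)\,dt$, and then use \eqref{eq:r}:
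\[
\E|b_k|\le\sqrt{\frac nK}\Big\{\E\,K\int_{J_k}\frac1N\sum_iY_i\one(\rho_i<1/2)\,dt\Big\}^{1-1/\nu}\le C\sqrt{\frac nK}\Big(\frac{KD_k}n\Big)^{1-1/\nu}.
\]
By concavity, $K^{-1/2}\sum_k\E|b_k|\le C\sqrt n(D/n)^{1-1/\nu}=C\beta_N$.

\emph{Predictable variation.} The predictable variation accumulated by $M_k+\varepsilon G_k$ over $J_k$ is
\[
v_k=\frac{nK}{N^2}\int_{J_k}\sum_iY_ie_i^2\frac{\psi(\rho_i)}{\lambda_i^0}\,dt+\varepsilon^2,\qquad\psi(x)=\frac x{\max(x,1/2)^2}.
\]
Checking $\rho_i<1/2$ and $\rho_i\ge1/2$ separately gives $0\le\psi\le2$ and $|\psi(\rho_i)-1|\le2r_i$. In particular, $v_k\le2/c_0+\varepsilon^2$. Since $\sigma_k^2=H_{t_{k-1}}(e^2)+\varepsilon^2$,
\[
|v_k-\sigma_k^2|\le\frac{2K}{c_0}\int_{J_k}\frac1N\sum_iY_ie_i^2r_i\,dt+K\int_{J_k}|H_t(e^2)-H_{t_{k-1}}(e^2)|\,dt.
\]
The first term has second moment at most $CKD_k/n$, by Cauchy--Schwarz and \eqref{eq:r}. The second has second moment at most $C(1+D_k)/n$, by Jensen's inequality and Lemma~\ref{lem:H}. Thus
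\begin{equation}\label{eq:v}
\sum_k\E(v_k-\sigma_k^2)^2\le C\gamma_N.
\end{equation}

\emph{Observed variation.} We have $\widehat\sigma_k^2-v_k=(nK/N^2)\sum_ie_i^2\int_{J_k}w_i(t)^2\,d\mu_i$. By \eqref{eq:r},
\begin{equation}\label{eq:jumps}
\E(\widehat\sigma_k^2-v_k)^2=\E\sum_{i\in A^{(k)}}\Big(\frac{\sqrt{nK}}Nw_ie_i\Big)^4=\frac{n^2K^2}{N^4}\E\int_{J_k}\sum_iY_ie_i^4w_i(t)^4\lambda_i\,dt\le\frac{CK}n.
\end{equation}
The sum over $k$ is at most $CK^2/n\le C\gamma_N$. Together with \eqref{eq:v}, this proves the lemma.\qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:uniform}}

Dividing the outcomes, the predictions, $\varepsilon$ and $\kappa$ by $B$ leaves $Z_N$ unchanged. We may therefore take $B=1$, so that $\kappa,\varepsilon\le1$. We may also assume $\gamma_N\le\kappa^6$, since otherwise the bound is trivial.

Let $\theta_k=\one(\sigma_k\ge\kappa)$, with $\theta_k/\sigma_k=0$ when $\theta_k=0$, and put
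\[
X_1=\frac1{\sqrt K}\sum_{k=1}^K\Big\{\frac{\theta_k}{\sigma_k}(M_k+\varepsilon G_k)+(1-\theta_k)G_k\Big\}.
\]
Both $\theta_k$ and $\sigma_k$ are $\mathcal F_{t_{k-1}}$-measurable. Stopping the integrals with respect to the $\mu_i$ and $W$ at time $t$ therefore defines a square-integrable martingale $X_t$ with terminal value $X_1$. It satisfies
\[
\langle X\rangle_1-1=\frac1K\sum_k\frac{\theta_k}{\sigma_k^2}(v_k-\sigma_k^2),
\]
so $\E(\langle X\rangle_1-1)^2\le C\gamma_N/\kappa^4$ by \eqref{eq:v}. The Brownian part has no jumps, and \eqref{eq:jumps} gives $\E\sum_t(\Delta X_t)^4\le C/(n\kappa^4)\le C\gamma_N/\kappa^4$. By \eqref{eq:haeusler},
\begin{equation}\label{eq:X}
\sup_x|\Pb(X_1\le x)-\Phi(x)|\le C(\gamma_N/\kappa^4)^{1/5}.
\end{equation}

Let $\mathcal E$ be the event that $\min_k\sigma_k\ge\kappa$ and $\max_k|\widehat\sigma_k^2-\sigma_k^2|\le\kappa^2/2$. Lemma~\ref{lem:fold} gives
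\[
\Pb(\mathcal E^c)\le\Pb(\min_k\sigma_k<\kappa)+C\gamma_N/\kappa^4.
\]
On $\mathcal E$ we have $\widehat\sigma_k\ge\kappa/2$ and $|\widehat\sigma_k^{-1}-\sigma_k^{-1}|\le2\kappa^{-3}|\widehat\sigma_k^2-\sigma_k^2|$. By \eqref{eq:decomp}, on this event,
\[
|Z_N-X_1|\le\frac2{\kappa\sqrt K}\sum_k|b_k|+\frac2{\kappa^3\sqrt K}\sum_k|M_k+\varepsilon G_k|\,|\widehat\sigma_k^2-\sigma_k^2|.
\]
Now $\E(M_k+\varepsilon G_k)^2=\E v_k\le C$. Cauchy--Schwarz and Lemma~\ref{lem:fold} yield
\[
\E(|Z_N-X_1|\one_{\mathcal E})\le\delta:=C\big(\beta_N/\kappa+\gamma_N^{1/2}/\kappa^3\big).
\]
Hence $\Pb(|Z_N-X_1|>\sqrt\delta)\le\sqrt\delta+\Pb(\mathcal E^c)$. Since $\Phi$ is $1$-Lipschitz, the distance in the theorem exceeds the left side of \eqref{eq:X} by at most $2\sqrt\delta+\Pb(\mathcal E^c)$. Because $\gamma_N/\kappa^4\le\gamma_N/\kappa^6\le1$, every term involving $\gamma_N$ is at most $C(\gamma_N/\kappa^6)^{1/5}$. This proves the theorem.

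For the corollary, \ref{B3} holds with $B=B_0+L\le(B_0+1)L$ for every learner. Take $\kappa=\varepsilon$ and use \eqref{eq:tune}. The last assertion follows from
\[
\E\max_k(\widehat\sigma_k^2/\sigma_k^2-1)^2\le C(B/\varepsilon)^4\gamma_N\to0.\tag*{\qed}
\]

\section{Proof of Theorem \ref{thm:eff}}

In this section, constants may also depend on the moment bounds and, in part (b), on (A1). Write $|\cdot|$ for the Euclidean norm. The function $\|u\|_{(t)}=H_t(u^2)^{1/2}$ is a seminorm, and $\|u\|_{(t)}\le c_0^{-1/2}\|u\one_{U\setminus A(t)}\|_2$.

\emph{Step 1: a general limit.} Suppose that the predictions before truncation satisfy \eqref{eq:cons} with a nonrandom vector $m^\dagger$ in place of $m$, and that $\|y-m^\dagger\|_{(0)}=O(1)$. Put $u=y-[m^\dagger]_L$ and $s_N=\|u\|_{(0)}$. Since $\|u^2\|_2\le CL^2$, Lemma~\ref{lem:H} and \eqref{eq:tune} give
\[
\sup_t\E\big(\|u\|_{(t)}^2-s_N^2\big)^2\le CL^4(1+D)/n\to0.
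\]
The triangle inequality gives
\[
\big|\sigma_k-\|u\|_{(t_{k-1})}\big|\le\varepsilon+c_0^{-1/2}\big\|(\widehat m^{(k)}-[m^\dagger]_L)\one_{U^{(k)}}\big\|_2.
\]
Truncation is $1$-Lipschitz, and $\max_k|\widehat\sigma_k-\sigma_k|=o_p(1)$ by Lemma~\ref{lem:fold}. It follows that $K^{-1}\sum_k\Pb(|\widehat\sigma_k-s_N|>\delta)\to0$ for every $\delta>0$. Thus the fraction of folds with $|\widehat\sigma_k-s_N|>\delta$ is $o_p(1)$. Dropping these folds from the sum that defines $1/\widehat\sigma$ shows that $\widehat\sigma\le(s_N+\delta)\{1+o_p(1)\}$.

Coordinatewise, $|y_i-[m_i^\dagger]_L|\le|y_i-m_i^\dagger|+|y_i-[y_i]_L|$, and $\|y-[y]_L\|_2\le\|y\|_4^2/L\to0$. Hence $s_N\le\|y-m^\dagger\|_{(0)}+o(1)$, and
\begin{equation}\label{eq:upper}
\widehat\sigma^2\le\|y-m^\dagger\|_{(0)}^2+o_p(1).
\end{equation}

\emph{Step 2: part (a).} Taking $m^\dagger=m$ in \eqref{eq:upper} gives the upper bound. Moreover $\|m-[m]_L\|_2\to0$, so $s_N^2=V_{\rm Poi}+o(1)$. Under the additional condition, $\min_k\widehat\sigma_k\ge\kappa/2$ with probability tending to one, and $\liminf s_N\ge\kappa/2$. The exceptional folds then contribute $o_p(1)$ to $1/\widehat\sigma$, and $\widehat\sigma=s_N+o_p(1)$.

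\emph{Step 3: the size of $\Gamma$.} Let $F$ be a random vector in $\{0,1\}^N$ whose divergence from the product of its marginals is at most $D$. Write
\begin{equation}\label{eq:doob}
F-\E F=\eta+\zeta,\qquad\zeta_i=\E(F_i\mid F_1,\ldots,F_{i-1})-\E F_i.
\end{equation}
The $\eta_i$ are uncorrelated, with $\E\eta_i^2=\operatorname{Var}(F_i)-\E\zeta_i^2$. The chain rule and \eqref{eq:kl} give $\sum_i\E\zeta_i^2\le D/2$.

Apply this to $F_i=I_i$ and divide coordinate $i$ by $\{\pi_i(1-\pi_i)\}^{1/2}$. We obtain $\xi=\eta'+\zeta'$, where $\E\xi\xi^\top=R$, $\E(\eta_i')^2=1-\E(\zeta_i')^2$ and $z:=\E|\zeta'|^2\le CD$. Since $0\preceq\Gamma\preceq\Id$ and $\E|\Gamma\eta'|^2\le\tr\Gamma^2$,
\[
\tr(\Gamma R)=\E\,\xi^\top\Gamma\xi\ge\E\,(\eta')^\top\Gamma\eta'+2\E\,(\Gamma\eta')^\top\zeta'\ge\tr\Gamma-z-2(z\tr\Gamma^2)^{1/2}.
\]
As $\Gamma^2=\Gamma(\Id-R)$, this says that $\tr\Gamma^2\le z+2(z\tr\Gamma^2)^{1/2}$. Therefore $\tr\Gamma^2\le6z\le CD$.

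\emph{Step 4: part (b).} Let $e=y-m$ and $m^\dagger=m+\Omega^{1/2}\Gamma\Omega^{-1/2}e$. Fix $t_*>0$ and consider a fold with $t=t_{k-1}\ge t_*$. From \eqref{eq:adjust},
\[
\check e_i^{(k)}-e_i=\Big\{\frac{y_i}{\pi_i(t)}+\frac{m_i}{1-\pi_i(t)}\Big\}\{I_i(t)-\pi_i(t)\}-\frac{\{1-I_i(t)\}(\widetilde m_i^{(k)}-m_i)}{1-\pi_i(t)}.
\]
Let $c_i$ be the first expression in braces divided by $\omega_i^{1/2}$. By (A1), $\|c\|_4\le C/t_*$. By data processing, \eqref{eq:doob} applies to $F_i=I_i(t)$. Using Cauchy--Schwarz, $(\Gamma^2)_{ii}\le1$ and $\E\zeta_i^2\le1$, we find
\begin{align*}
\E|\Gamma\operatorname{diag}(c)\eta|^2&\le\sum_i(\Gamma^2)_{ii}c_i^2\le(\tr\Gamma^2)^{1/2}\Big(\sum_ic_i^4\Big)^{1/2}\le Ct_*^{-2}\sqrt{ND},\\
\E|\Gamma\operatorname{diag}(c)\zeta|^2&\le\sum_ic_i^2\,\E\zeta_i^2\le(D/2)^{1/2}\Big(\sum_ic_i^4\Big)^{1/2}\le Ct_*^{-2}\sqrt{ND}.
\end{align*}
The matrices $\Omega^{\pm1/2}$ and $\Gamma$ have bounded operator norms, and $1-\pi_i(t)\ge1-\pi_{\max}$. Hence
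\[
\|(\overline m^{(k)}-m^\dagger)\one_{U^{(k)}}\|_2\le C\|(\widetilde m^{(k)}-m)\one_{U^{(k)}}\|_2+\Xi_k,\qquad\E\,\Xi_k^2\le Ct_*^{-2}\sqrt{D/N}\to0.
\]
The fraction of folds with $t_{k-1}<t_*$ is at most $t_*+1/K$. Letting $N\to\infty$ and then $t_*\downarrow0$ shows that $\overline m^{(k)}$ satisfies \eqref{eq:cons} with $m^\dagger$.

Finally, put $v=\Omega^{-1/2}e$. Then
\[
\|y-m^\dagger\|_{(0)}^2=\frac n{N^2}v^\top(\Id-\Gamma)^2v,\qquad V_{\rm Poi}=\frac n{N^2}v^\top v,\qquad V_{\rm diff}=\frac n{N^2}v^\top Rv.
\]
An eigenvalue $x\ge0$ of $R$ corresponds to the eigenvalue $\min(x,1)^2\le\min(x,1)$ of $(\Id-\Gamma)^2$. So $\|y-m^\dagger\|_{(0)}^2\le\min(V_{\rm Poi},V_{\rm diff})=O(1)$, and \eqref{eq:upper} completes the proof.\qed

\section{Proof of Theorem \ref{thm:sharp}}

Let $f=n/N\le1/2$ and $\ell=\lfloor d/(2f)\rfloor$. Since $d/(2f)\ge1$, we have $d/(4f)\le\ell\le N/2$. Fix a set $Q$ of $\ell$ units and toss a fair coin. Given the toss, select units independently. Units outside $Q$ are selected with probability $f$. Units in $Q$ are selected with probability $0$ on heads and $2f$ on tails. Then $\pi_i=f$ for all $i$, and convexity and \eqref{eq:kl} give $D\le\ell f/(1-f)\le d$.

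Given $y$ with $\|y\|_\nu\le1$, let $y'=y+(N/\ell)^{1/\nu}\one_Q$, with the same auxiliary variables. Then $\|y'\|_\nu\le2$, and the two totals differ by
\[
N(\ell/N)^{1-1/\nu}\ge N\Big(\frac d{4n}\Big)^{1-1/\nu}\ge\frac N{4\sqrt n}\Big(\frac d{d_\nu}\Big)^{1-1/\nu}.
\]
Compute the interval for both populations using the same sample and the same randomization. On heads the data coincide, and so do the intervals. With probability at least $1/2-2\alpha$, the coin shows heads and each interval covers its own total. The common interval then contains both totals.\qed

\section{Proofs of Propositions \ref{prop:standard}--\ref{prop:fluct}}

\begin{proof}[Proof of Propositions \ref{prop:standard} and \ref{prop:general}]
Use the canonical probabilities. The base design is $P^0$ conditioned on the stratum sample sizes. Under $P^0$ these sizes are independent, and the size in stratum $h$ has mean $n_h$ and variance at most $n_h$. By Chebyshev's inequality, it lies with probability at least $3/4$ in a set of at most $4\sqrt{n_h}+1\le5\sqrt{n_h}$ integers. If a sum of independent Bernoulli variables has an integer mean, that mean is its mode \citep{darroch}. The value $n_h$ therefore has probability at least $3/(20\sqrt{n_h})\ge1/(7\sqrt{n_h})$.

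It follows that the density of the base design relative to $P^0$ is at most $\prod_h7\sqrt{n_h}$. Conditioning on acceptance multiplies the density by $1/a$ on the acceptable samples. Taking logarithms gives the stated bounds. Replacing $q$ by $\pi$ lowers $D$ by $\sum_i\mathrm{KL}\{\mathrm{Ber}(\pi_i)\,\|\,\mathrm{Ber}(q_i)\}\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fluct}]
Put $\vartheta=1-1/K_0$, $S_i=\one(i\notin U_1)$ and $F_i=S_iI_i$. The $S_i$ are independent Bernoulli$(\vartheta)$ variables, independent of $I=(I_1,\ldots,I_N)$. Define
\[
\zeta_i=(1-S_i)\{\E(I_i\mid\mathcal G_1)-\pi_i\}.
\]
Take $a_i=\pi_i\zeta_i$ in (A2$^*$), where the sample size is at least $\pi_{\min}N$. Jensen's inequality gives $(\sum_i\zeta_i^2)^2\le(C_\eta/\pi_{\min})\sum_i\zeta_i^2$ with probability at least $1-\eta$. Thus $\sum_i\zeta_i^2=O_p(1)$, and the event $\mathcal E=\{\sum_i\zeta_i^2\le c_N\}\in\mathcal G_1$ has probability tending to one. Let $\Pb'$ and $\E'$ denote conditioning on $\mathcal E$, and let $P'$ be the law of $A'$ under $\Pb'$. Its total variation distance from the law of $A'$ is at most $\Pb(\mathcal E^c)$.

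Checking $S_i=0$ and $S_i=1$ verifies that
\[
F_i-q_i=(K_0-1)(1-S_i)(I_i-\pi_i)+(S_i-\vartheta)u_i,\qquad u_i=\pi_i+K_0(I_i-\pi_i).
\]
Let $\delta_i=\Pb'(S_i=1\mid I,S_1,\ldots,S_{i-1})-\vartheta$. The vector $F_{<i}=(F_1,\ldots,F_{i-1})$ is $\mathcal G_1$-measurable, and it is also a function of $(I,S_1,\ldots,S_{i-1})$. Condition the first term on $\mathcal G_1$ and the second on $(I,S_1,\ldots,S_{i-1})$. Since $\mathcal E\in\mathcal G_1$, this gives
\[
\E'(F_i\mid F_{<i})-q_i=\E'\{(K_0-1)\zeta_i+\delta_iu_i\mid F_{<i}\}.
\]
The divergence of $\Pb'$ from $\Pb$ is $\log\{1/\Pb(\mathcal E)\}$. The chain rule for $(I,S_1,\ldots,S_N)$ and \eqref{eq:kl} therefore give $2\sum_i\E'\delta_i^2\le\log\{1/\Pb(\mathcal E)\}$. As $|u_i|\le K_0+1$,
\[
\sum_i\E'\{\E'(F_i\mid F_{<i})-q_i\}^2\le2(K_0-1)^2c_N+(K_0+1)^2\log\{1/\Pb(\mathcal E)\}=O(c_N).
\]
By (A1), $q_i(1-q_i)$ is bounded away from zero. The chain rule for $F$ and the upper bound in \eqref{eq:kl} now show that the divergence of $P'$ from $P^0$ is $O(c_N)$.
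\end{proof}

\end{document}
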